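\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\newtheorem*{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cp}{C^\infty_{\mathrm{pol}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\title{Parametric inference for hypoelliptic systems\\ with an unknown rough equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hypoelliptic system the equation without noise is often a physical law, whereas the equation that carries the noise is a modelling choice. We estimate the parameters of the first with no model for the second. The rough coordinate is a stationary mixing It\^o semimartingale, Markov or not, and both coordinates are observed with step $\Delta_n\to0$ up to time $n\Delta_n\to\infty$. We build an explicit contrast estimator with an error of order $\sqrt{\Delta_n/n}+\Delta_n^3$. For continuous noise and $n\Delta_n^5\to0$, a weighted version has the normal limit previously obtained from a correctly specified model. If the equation contains an unknown time scale, the rate is minimax: two time scales at a distance of order $\Delta_n^3$ can give the same law to the whole sampled sequence. Under a non-degeneracy condition, the time scale is the only such parameter. All the others can be estimated with error $\sqrt{\Delta_n/n}$, however slowly $\Delta_n$ decreases. The same estimators attain the optimal rates when the noise passes through any unknown number of integrations.
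\end{abstract}

\textit{Keywords:} hypoelliptic diffusions, semiparametric inference, contrast estimator, minimax rate, aliasing, FitzHugh--Nagumo model

\section{Introduction}

Many stochastic models of neuroscience, mechanics and molecular dynamics are hypoelliptic: the noise enters some coordinates directly and reaches the others through the drift. In dimension two such a model reads
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=a(X_t,Y_t;\theta)\,dt,\\
dY_t=a_2(X_t,Y_t)\,dt+b(X_t,Y_t)\,dW_t,
\end{cases}
\end{equation}
with $\partial_ya\ne0$. One calls $X$ the smooth and $Y$ the rough coordinate. The two equations rarely have the same status. The first is typically a balance law, such as Kirchhoff's law for a membrane potential. The second summarizes ion channels, synaptic input or a heat bath, and there is little reason to trust its form, or even the Markov property.

Suppose that $Z=(X,Y)$ is observed with step $\Delta=\Delta_n\to0$ up to time $T=n\Delta\to\infty$. Then $\theta$ can be estimated with an error of order $\sqrt{\Delta/n}=\Delta/\sqrt T$, far below the usual $1/\sqrt T$. This precision looks fragile. The standard contrasts rest on It\^o--Taylor expansions, and a wrong rough equation changes the predicted mean of $(X_{t+\Delta}-X_t)/\Delta$ by a term of order $\Delta$, which is $\sqrt T$ times the targeted error. Our goal is to find how well $\theta$ can be estimated when the second line of \eqref{eq:system} is dropped altogether.

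We first recall what is known for parametric models. The case $a(x,y)=y$ is treated by \citet{Pokern} and \citet{ST}. \citet{DS} obtain the rate $\sqrt{n/\Delta}$ when the other parameters are fixed at their true values. \citet{Melnykova} proposes a joint contrast and a least squares estimator, with the aim of estimating $\theta$ without knowing the parameters of the rough equation. Our question comes from that work. \citet{GY} obtain, in any dimension, a normal limit whose covariance for \eqref{eq:system} is $\Gamma^{-1}$, where
\begin{equation}\label{eq:Gamma}
\Gamma=12\,\E\left[\frac{\partial_\theta a\,\partial_\theta a^T}{b^2(\partial_ya)^2}(Z_0)\right]
\end{equation}
under the stationary law. These limit theorems assume $n\Delta^2\to0$. \citet{IBG} allow the noise to pass through two integrations. \citet{IB} and \citet{UYY} reach the condition $n\Delta^p\to0$ for any given $p$, using correction terms computed from the generator of the whole system. All these works assume a correctly specified rough equation.

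Sampled linear equations with an unmodelled input are a classical subject. \citet{Sims} studies the resulting approximation error, \citet{HSar} study aliasing for rational spectra, and \citet{GL} describe how exact relations are lost by sampling. We know of no optimal rate for this problem, even in the linear case.

We assume that $Y$ is a stationary mixing It\^o semimartingale with finite moments. Its drift and volatility may depend on the past and on hidden variables, and it may jump. We prove the following.
\begin{enumerate}
\item An explicit estimator has an error of order $\sqrt{\Delta/n}+\Delta^3$ (Theorem~\ref{thm:rate}). For continuous non-degenerate noise and $n\Delta^5\to0$, a weighted version has the limit covariance $\Gamma^{-1}$ (Theorem~\ref{thm:weighted}). If the unknown system happens to be a smooth diffusion, $n\Delta^p\to0$ for some $p$ suffices, with no correction terms.
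\item If $a=f(x,y;\beta)/\eps$ with unknown $\eps$, the rate $\sqrt{\Delta/n}+\Delta^3$ is minimax (Theorem~\ref{thm:lower}). Thus the parametric rate is uniformly attainable if and only if $n\Delta^5$ is bounded. In this problem a condition on the step is necessary for every method.
\item The obstruction concerns $\eps$ alone. For non-degenerate inputs, $\beta$ can be estimated with error $\sqrt{\Delta/n}$ under the sole conditions $\Delta\to0$ and $T\to\infty$, whatever the way it enters $f$ (Theorem~\ref{thm:shape}).
\end{enumerate}
If the noise reaches $X$ through $k$ integrations, the two orders become $\sqrt{\Delta^{2k-1}/n}$ and $\Delta^{2k+1}$. The estimators do not use $k$.

Several of our tools are borrowed. Testing a differential equation against smooth functions goes back to \citet{Shinbrot}. \citet{RBD} combine this with lagged instruments for SDEs and obtain the rate $\sqrt T$. Moment conditions derived from stationarity appear, for Markov processes, in \citet{HSch}, and infinite families of moment conditions in \citet{CF}. The Bernoulli constants in our variances are those of quadrature errors for random processes \citep{BC,Altmeyer}. The new ingredients are the bias bound of Proposition~\ref{prop:bias}, the alias \eqref{eq:alias}, and the rigidity statement of Lemma~\ref{lem:rigid}.

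Section~\ref{sec:model} gives the assumptions and Section~\ref{sec:discrete} the discretization. The main results are stated in Section~\ref{sec:estimation} and applied to the FitzHugh--Nagumo model in Section~\ref{sec:FHN}. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Models and assumptions}\label{sec:model}

The process $Z=(X,Y)$ is adapted to a filtration $(\mathcal F_t)_{t\in\R}$ and satisfies
\begin{equation}\label{eq:smooth}
dX_t=V_t\,dt,\qquad V_t=a(Z_t;\theta_0).
\end{equation}
Here $\theta_0$ lies in a bounded open convex set $\Theta\subset\R^d$. We observe $Z$ at the times $t_j=j\Delta$, $0\le j\le n$. All limits are taken with $\Delta\to0$ and $T=n\Delta\to\infty$. We write $\|\cdot\|_q$ for the $L^q$ norm. A smooth function belongs to $\Cp$ if it and all its derivatives grow at most polynomially in the state variables, uniformly in $\theta$.

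\begin{itemize}
\item[\textbf{A1}] For $\theta$ in a neighbourhood of $\bar\Theta$, $a\in\Cp$ and $\inf|\partial_ya|>0$. The map $\theta\mapsto a(\cdot\,;\theta)$ is injective on $\bar\Theta$. For each $\theta\in\bar\Theta$ the functions $\partial_{\theta_i}a(\cdot\,;\theta)$, $i\le d$, are linearly independent.
\item[\textbf{A2}] There are an integer $k\ge1$, the \emph{depth}, and adapted c\`adl\`ag processes $X^{(0)}=X$, $X^{(1)}=V,\dots,X^{(k)}$ such that
\[
dX^{(m)}_t=X^{(m+1)}_t\,dt\quad(m<k),\qquad dX^{(k)}_t=A_t\,dt+dM_t .
\]
The increments of $M$ are those of a square integrable martingale, possibly with jumps, and $d\langle M\rangle_t=c_t^2\,dt$. The processes $A$ and $c\ge0$ are progressive.
\item[\textbf{A3}] The process $\zeta=(X^{(0)},\dots,X^{(k)},A,c)$ is strictly stationary and continuous in probability, with $\|\zeta_0\|_q\le L_q$ for all integers $q\ge1$. Its strong mixing coefficients satisfy $\alpha(t)\le L_0t^{-3}$.
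\item[\textbf{A4}] $\E\,(a(Z_0;\theta)-a(Z_0;\theta_0))^2\ge|\theta-\theta_0|^2/L_0$ for all $\theta\in\bar\Theta$.
\end{itemize}

Assumption (A1) is in force throughout. For $L=(L_q)_{q\ge0}$, let $\cP_k(L)$ be the class of models $P$, each consisting of a value $\theta_0$ and a process, that satisfy \eqref{eq:smooth} and (A2)--(A4). Unless stated otherwise, constants $C$ depend only on $a,\Theta,k,L$ and on the fixed test functions.

By (A1) the equation $a(x,y;\theta)=v$ has a unique solution $y=\mathsf y(x,v;\theta)$, and $\mathsf y\in\Cp$. A model is therefore specified by $\theta_0$ and the law of $X$, which is the nuisance parameter. We set
\[
h(x,v;\theta)=(\partial_\theta a)(x,\mathsf y(x,v;\theta);\theta),\qquad h_t=h(X_t,V_t;\theta_0)=\partial_\theta a(Z_t;\theta_0).
\]
For system \eqref{eq:system}, It\^o's formula gives (A2) with $k=1$ and $c=|b\,\partial_ya|$. A depth $k\ge2$ occurs when $Y$ is itself a smooth coordinate of a larger, unobserved system.

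Three more assumptions are used only where they are mentioned.
\begin{itemize}
\item[\textbf{A5}] \textit{Free time scale.} $\theta=(\eps,\beta)$, $\Theta=(\eps_-,\eps_+)\times\Theta'$ with $\eps_->0$, and $a(z;\theta)=f(z;\beta)/\eps$.
\item[\textbf{A6}] \textit{Non-degeneracy.} Either $k=1$, $M$ is continuous, $c_0>0$ a.s.\ and the law of $(X_0,V_0)$ has support $\R^2$; or $k\ge2$ and the law of $(X_0,V_0,X^{(2)}_0)$ has support $\R^3$.
\item[\textbf{A7}] \textit{Smooth input.} $X$ is a coordinate of a stationary diffusion in some finite dimension. This diffusion is driven by an $(\mathcal F_t)$-Brownian motion and has coefficients in $\Cp$ and moments of all orders.
\end{itemize}

\begin{remark}
Stationarity cannot simply be dropped. Adding $(2\pi)^{-1}\Delta^{k+1}\sin(2\pi t/\Delta)$ to $X$ changes $A$ by a bounded amount, preserves each $X_{t_j}$ and adds $\Delta^k$ to each $V_{t_j}$. An additive constant in $a$ would then be undetermined at the order $\Delta^k$, for every $T$.
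\end{remark}

\section{Discrete model}\label{sec:discrete}

Since no transition density is available, we discretize the identity $\int F'=0$ for compactly supported $F$. Let $B_l$ be the Bernoulli polynomials and $p_l(t)=(-1)^{l+1}B_l(\{t/\Delta\})/l!$, where $\{\cdot\}$ is the fractional part. On each interval $[t_j,t_{j+1}]$ the function $p_l$ has mean zero and mean square
\[
\gamma_l=|B_{2l}(0)|/(2l)!\,,\qquad\text{so that }\gamma_1=1/12,\quad\gamma_2=1/720 .
\]
Suppose that $F^{(l)}$ has bounded variation or is a semimartingale, and does not jump at the points $t_j$. Integrating by parts $l$ times gives the Euler--Maclaurin formula
\begin{equation}\label{eq:EM}
\Delta\sum_jF'(t_j)=\Delta^l\int p_l(t)\,dF^{(l)}(t).
\end{equation}
In this section $P\in\cP_k(L)$ and $T\ge4$.

\subsection{Weak form of the smooth equation}

An \emph{instrument} is a process
\begin{equation}\label{eq:instr}
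U_t=\psi(X_{t-s_1},\dots,X_{t-s_\ell}),
\end{equation}
where $\psi\in\Cp$ and the lags $s_i\in[0,1]$ are multiples of $\Delta$. It is essential that $U$ does not involve $Y$, because $U$ then has $k$ derivatives, like $X$. Put
\[
\|U\|_*=\sum_{m=0}^k\|U^{(m)}_0\|_4+\sup\Big\|\sum_ie_i\big(U^{(k)}_{u_{i+1}}-U^{(k)}_{u_i}\big)\Big\|_4 ,
\]
the supremum being over partitions $(u_i)$ of $[0,1]$ and deterministic signs $e_i$. For every $\eta\in L^{4/3}$, the function $t\mapsto\E[\eta\,U^{(k)}_t]$ thus has total variation at most $\|\eta\|_{4/3}\|U\|_*$ on any interval of length one. Vector instruments are treated by components.

\begin{prop}\label{prop:norm}
If $\psi$ and its derivatives of order at most $k+1$ are bounded by $C_\psi(1+\max_i|x_i|)^\nu$, then $\|U\|_*\le C_\nu\,\ell^{k+1}C_\psi$.
\end{prop}

Fix a probability density $\rho\in C_c^\infty(0,1)$. For $\delta\in[\Delta,1/4]$ let $\rho_\delta(t)=\rho(t/\delta)/\delta$, and define
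\begin{equation}\label{eq:G}
\Psi_t=\Delta\sum_{i:\,1\le t_i\le T-1}U_{t_i}\,\rho_\delta(t-t_i),\qquad
G_n(U;\theta)=\frac1n\sum_{j=0}^n\Big(\Psi_{t_j}\,a(Z_{t_j};\theta)+\Psi'_{t_j}X_{t_j}\Big).
\end{equation}
The process $\Psi$ is smooth, adapted and supported in $(1,T)$. The quantity $G_n$ is computed from the data, and $G_n(U;\theta_0)=n^{-1}\sum_j(\Psi X)'(t_j)$. Its mean is small because stationarity allows us to add the regularity of $U$ to that of $X$.

\begin{prop}[Bias]\label{prop:bias}
We have $|\E\,G_n(U;\theta_0)|\le C\|U\|_*\,\delta^{-2k-3}\Delta^{2k+1}$. Under (A7) we also have $|\E\,G_n(U;\theta_0)|\le C_{l,P}\|U_0\|_2\,\delta^{-l-2}\Delta^l$ for every $l\ge1$.
\end{prop}

\begin{proof}
Let $K(s)=\E[U_0X_s]$. By stationarity, each index $i$ in \eqref{eq:G} contributes $n^{-1}\Delta\sum_j(\rho_\delta K)'(t_j)$ to the mean, and there are at most $n$ such indices. For $m\le k$ we have $K^{(m)}(s)=\E[U_0X_s^{(m)}]$. Since $U_0$ is $\mathcal F_0$-measurable, for $s>0$
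\[
K^{(k+1)}(s)=\E[U_0A_s]=\E[U_{-s}A_0].
\]
Hence $K^{(k+1+m)}(s)=(-1)^m\E[U^{(m)}_{-s}A_0]$ for $m\le k$. On $(0,1)$ all these derivatives are bounded by $C\|U\|_*$, and so is the total variation of $K^{(2k+1)}$. Now apply \eqref{eq:EM} to $F=\rho_\delta K$ with $l=2k+1$.

Under (A7), let $\xi$ be the diffusion and $\mathcal A$ its generator. Then $K^{(l)}(s)=\E[U_0(\mathcal A^lx)(\xi_s)]$ for $s>0$ and all $l$, so \eqref{eq:EM} applies at every order.
\end{proof}

From now on we write
\[
r_n=\Delta^k/\sqrt T=\sqrt{\Delta^{2k-1}/n}.
\]

\begin{prop}[Fluctuations]\label{prop:fluct}
We have
\[
r_n^{-1}\big(G_n(U;\theta_0)-\E\,G_n(U;\theta_0)\big)=\frac1{\sqrt T}\int_0^Tp_k(t)\Psi_t\,dM_t+R_n .
\]
The first term on the right has $L^2$ norm at most $C\|U_0\|_8$, and
\[
\|R_n\|_2\le C\|U_0\|_8\Big(\delta^{-k-2}\Delta^{1/16}+\sup_{0\le u\le\Delta}\|A_u-A_0\|_8\Big).
\]
\end{prop}

\subsection{Exact moment conditions}

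Stationarity also gives $\E\,U'_t=0$. At the sampling times, $U'_t=\sum_i\partial_i\psi\cdot a(Z_{t-s_i};\theta_0)$ is a function of the data and of $\theta_0$. This moment condition is therefore exact for every $\Delta$. Let $\chi(t)=\int_1^{T-1}\rho(t-u)\,du$, which vanishes outside $(1,T)$ and equals $1$ on $[2,T-1]$. Define
\begin{equation}\label{eq:H}
H_n(U;\theta)=\frac1n\sum_{j}\Big(\chi(t_j)\sum_{i=1}^\ell\partial_i\psi(X_{t_j-s_1},\dots,X_{t_j-s_\ell})\,a(Z_{t_j-s_i};\theta)+\chi'(t_j)U_{t_j}\Big).
\end{equation}

\begin{prop}\label{prop:exact}
We have $|\E\,H_n(U;\theta_0)|\le C\|U\|_*\Delta^k/T$ and $\|H_n(U;\theta_0)\|_2\le C\|U\|_*\,r_n$.
\end{prop}

\section{Parameter estimation}\label{sec:estimation}

\subsection{Contrast estimator}

We start from the Euler least squares estimator
\[
\tilde\theta_n=\underset{\theta\in\bar\Theta}{\arg\min}\sum_{j=0}^{n-1}\big(X_{t_{j+1}}-X_{t_j}-\Delta\,a(Z_{t_j};\theta)\big)^2 .
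\]
Here and below any measurable minimizer may be used. Let $\delta=\delta_n$ be a multiple of $\Delta$. The natural weight $h_t$ involves $Y$, so we replace it by the instrument
\begin{equation}\label{eq:U}
U^\vartheta_t=h\Big(X_t,\frac{X_t-X_{t-\delta}}{\delta};\vartheta\Big).
\end{equation}
The contrast estimator is
\begin{equation}\label{eq:estimator}
\hat\theta_n=\underset{\theta\in\bar\Theta,\ |\theta-\tilde\theta_n|\le\Delta^{1/4}}{\arg\min}\ \big|G_n(U^{\tilde\theta_n};\theta)\big|^2 .
\end{equation}

\begin{theorem}\label{thm:rate}
There is $\delta_0>0$, depending only on $a,\Theta,L$, such that the following holds for every $k\ge1$ when $\delta_n\to\delta_\infty\in(0,\delta_0]$.
\begin{enumerate}
\item[(i)] Uniformly over $\cP_k(L)$,
\[
\hat\theta_n-\theta_0=O_P\Big(\sqrt{\Delta^{2k-1}/n}+\Delta^{2k+1}\Big).
\]
\item[(ii)] Let $P\in\cP_k(L)$. Suppose that $n\Delta^{2k+3}\to0$, or that (A7) holds and $n\Delta^p\to0$ for some $p$. Then
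\[
\sqrt{n/\Delta^{2k-1}}\,(\hat\theta_n-\theta_0)\tod\mathcal N\Big(0,\ \gamma_k\,J^{-1}\,\E\big[c_0^2\,\Psi^*_0\Psi_0^{*T}\big](J^{-1})^T\Big).
\]
Here $\Psi^*_t=\int\rho_\delta(u)U^{\theta_0}_{t-u}\,du$ with $\delta=\delta_\infty$, and $J=\E[\Psi_0^*h_0^T]$.
\end{enumerate}
\end{theorem}

For $k=1$ we reduce the variance by dividing by a local estimate of $c_t^2$, again built from $X$ alone. With $N=\lfloor\delta^{-1/2}\rfloor$, let
\[
\hat c_t^{\,2}=\delta+\frac{3}{2N\delta^3}\sum_{i=0}^{N-1}\big(X_{t-2i\delta}-2X_{t-(2i+1)\delta}+X_{t-(2i+2)\delta}\big)^2 .
\]
Let $\hat\theta_n^{\,w}$ be the estimator \eqref{eq:estimator} with $U^\vartheta_t/\hat c_t^{\,2}$ in place of $U^\vartheta_t$.

\begin{theorem}\label{thm:weighted}
Let $P\in\cP_1(L)$, with $M$ continuous and $c\ge c_*$ for some unknown constant $c_*>0$. Suppose that $n\Delta^5\to0$, or that (A7) holds and $n\Delta^p\to0$ for some $p$. Take $\delta_n=1/|\log(n\Delta^5)|$ in the first case and $\delta_n=1/|\log\Delta|$ in the second, rounded up to a multiple of $\Delta$. Then
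\[
\sqrt{n/\Delta}\,(\hat\theta_n^{\,w}-\theta_0)\tod\mathcal N(0,\Gamma^{-1}),\qquad\Gamma=12\,\E\big[h_0h_0^T/c_0^2\big].
\]
Moreover $12\,\partial_\theta G_n(U^{\tilde\theta_n}/\hat c^{\,2};\hat\theta_n^{\,w})$ converges to $\Gamma$ in probability.
\end{theorem}

For system \eqref{eq:system} this is the matrix \eqref{eq:Gamma}. So the limit law of the parametric estimators is recovered with no knowledge of $a_2$ or $b$.

\subsection{Lower bound}

Neither term of Theorem~\ref{thm:rate}(i) can be improved. Below, the infima are over all estimators $S_n$ based on $Z_{t_0},\dots,Z_{t_n}$.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there are $L$ and $\eta>0$ such that the following holds for all $n\ge1$ and $\Delta\le1$.
\begin{enumerate}
\item[(i)] For every coordinate $i\le d$,
\[
\inf_{S_n}\sup_{P\in\cP_k(L)}P\Big(|S_n-\theta_{0,i}|\ge\eta\sqrt{\Delta^{2k-1}/n}\Big)\ge\frac14 .
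\]
\item[(ii)] Assume (A5). There are two models in $\cP_k(L)$, with the same $\beta$ and with $|\eps-\tilde\eps|\ge2\eta\Delta^{2k+1}$, under which $(Z_{j\Delta})_{j\in\mathbb Z}$ has the same law. Consequently
\[
\inf_{S_n}\sup_{P\in\cP_k(L)}P\Big(|S_n-\eps_0|\ge\frac\eta2\big(\sqrt{\Delta^{2k-1}/n}+\Delta^{2k+1}\big)\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The bounds persist for every larger $L$. The construction for (ii) is explicit. When $\beta$ is known, the data are equivalent to the pairs $(X_{t_j},\eps V_{t_j})$. We take $X$ Gaussian with covariance function $R$, put $\omega=2\pi/\Delta$, and let
\begin{equation}\label{eq:alias}
\tilde R(t)=R(t)+u\,R'(t)\,\frac{\sin\omega t}{\omega}+u^2R''(t)\,\frac{1-\cos\omega t}{\omega^2}.
\end{equation}
On the grid, $\tilde R$ describes the same positions with velocities multiplied by $1+u$. We show that it is the covariance of an admissible process when $|u|$ is at most a small multiple of $\Delta^{2k+1}$.

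For $k=1$ the first model is of the form \eqref{eq:system}. The second has four hidden linear coordinates, which oscillate at the sampling frequency. It satisfies (A7) but varies with $\Delta$, so there is no conflict with Theorem~\ref{thm:rate}(ii).

\subsection{Estimation without a condition on the step}

Assume (A5) with $d\ge2$. The exact conditions $\E\,U'=0$ still hold when $a$ is multiplied by a constant, so they say nothing about $\eps$. The next lemma shows that they miss no other direction.

\begin{lemma}[Rigidity]\label{lem:rigid}
Assume (A2), (A3) and (A6), and let $g\in\Cp(\R^2)$. Suppose that
\begin{equation}\label{eq:divfree}
\E\sum_{i=0}^2\partial_i\Phi(X_0,X_{-s},X_{-2s})\,g(X_{-is},V_{-is})=0
\end{equation}
for all $\Phi=\Phi(x_0,x_1,x_2)\in C_c^\infty(\R^3)$ and all $s$ in a sequence decreasing to $0$. Then $g(x,v)=\tau v$ for a constant $\tau$.
\end{lemma}

We use a countable family of these conditions. Fix $\Phi_m\in C_c^\infty(\R^3)$ and $s^{(m)}\in\{1/3,1/4,\dots\}$, $m\ge1$, with two properties. First, $\|\Phi_m\|_{C^m}\le2^{-m}$. Second, for each $s\in\{1/3,1/4,\dots\}$ the span of $\{\Phi_m:s^{(m)}=s\}$ is dense in $C_c^\infty(\R^3)$ for the $C^1$ norm. Let $U^m_t=\Phi_m(X_t,X_{t-s},X_{t-2s})$, where $s$ is $s^{(m)}$ rounded up to a multiple of $\Delta$. With $\hat\eps_n$ from Theorem~\ref{thm:rate} and $\tilde\beta_n$ from the Euler estimator, define
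\[
\check\beta_n=\underset{\beta\in\bar\Theta',\ |\beta-\tilde\beta_n|\le\Delta^{1/4}}{\arg\min}\ \sum_{m\ge1}H_n(U^m;\hat\eps_n,\beta)^2 .
\]
Let $I_m\in\R^{d-1}$ be the left side of \eqref{eq:divfree} for $\Phi=\Phi_m$, $s=s^{(m)}$ and $g$ the $\beta$-part of $h(\cdot\,;\theta_0)$. Put $\lambda(P)^2=\min_{|e|=1}\sum_m(e^TI_m)^2$.

\begin{theorem}\label{thm:shape}
Assume (A5), $\Delta\to0$ and $n\Delta\to\infty$. Every $P\in\cP_k(L)$ that satisfies (A6) has $\lambda(P)>0$, and
\[
\check\beta_n-\beta_0=O_P\Big(\sqrt{\Delta^{2k-1}/n}\Big).
\]
For each $\lambda_0>0$ the bound is uniform over $\{P\in\cP_k(L):\lambda(P)\ge\lambda_0\}$.
\end{theorem}

This rate is minimax on that class for large $L$ and small $\lambda_0$. Indeed, the models used for Theorem~\ref{thm:lower}(i) share one law of $X$, which satisfies (A6), and for this law $\lambda(P)$ is continuous in $\theta_0$.

\section{Application to the FitzHugh--Nagumo model}\label{sec:FHN}

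Consider a neuron with an unknown cubic current--voltage relation:
\begin{equation}\label{eq:FHN}
\begin{cases}
dX_t=\eps^{-1}\big(\beta^Tg(X_t)-Y_t\big)\,dt,\qquad g(x)=(1,x,x^2,x^3)^T,\\
dY_t=\mu_t\,dt+\sigma\,dW_t,\qquad\sigma>0 .
\end{cases}
\end{equation}
In the usual model $\mu_t$ is an affine function of $Z_t$; see \citet{LS} for its stationary regime and mixing properties. Here $\mu$ is any process for which the model lies in some $\cP_1(L)$. It may contain synaptic input, adaptation currents or delays.

Theorem~\ref{thm:weighted} applies with $c=\sigma/\eps_0$. Since $\E[g(X_0)V_0]=0$ by stationarity, $\Gamma^{-1}$ is block diagonal, with blocks
\[
\frac{\sigma^2}{12\,\E V_0^2}\quad\text{for }\eps,\qquad\frac{\sigma^2}{12}\,\E\big[g(X_0)g(X_0)^T\big]^{-1}\quad\text{for }\beta .
\]
For $\beta$, four exact conditions suffice. Let $\Phi$ be a primitive of $g$. Solving $H_n(\Phi(X);\hat\eps_n,\beta)=0$ gives
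\[
\beta_n^{LS}=\Big(\sum_j\chi(t_j)\,g(X_{t_j})g(X_{t_j})^T\Big)^{-1}\sum_j\Big(\chi(t_j)\,g(X_{t_j})Y_{t_j}-\hat\eps_n\,\chi'(t_j)\Phi(X_{t_j})\Big).
\]
Apart from a correction at the two ends of the record, this is the cubic regression of $Y$ on $X$ in the phase plane. It reaches the parametric variance with no condition on the step.

\begin{prop}\label{prop:FHN}
If $\Delta\to0$ and $n\Delta\to\infty$, then
\[
\sqrt{n/\Delta}\,(\beta_n^{LS}-\beta_0)\tod\mathcal N\Big(0,\frac{\sigma^2}{12}\,\E\big[g(X_0)g(X_0)^T\big]^{-1}\Big).
\]
\end{prop}

\section{Conclusions}\label{sec:concl}

The fast rate for the smooth equation does not require a model of the rough coordinate. Stationarity and mixing can take the place of such a model. The loss in rate is confined to the time scale, which the sampled law determines only up to the order $\Delta^{2k+1}$.

Some questions remain open. Our lower bound is a minimax statement built on Gaussian inputs, and we do not know whether exact aliases exist near every non-Gaussian input. Outside \eqref{eq:FHN} we prove only the rate for $\beta$ when $n\Delta^5\to\infty$, and we do not identify the best variance in that regime. We have not studied the finite-sample behaviour or the practical choice of $\delta$.

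Propositions~\ref{prop:norm}--\ref{prop:exact} concern only the process $X$, so they apply to each noise-free equation of a larger system. Identifiability then needs a separate study. For instance, independent subsystems each have their own time scale.

\section{Appendix}

\subsection{Auxiliary results}

By (A2)--(A3), $\zeta$ is continuous in every $L^q$, and $M_1-M_0=X^{(k)}_1-X^{(k)}_0-\int_0^1A_t\,dt$ has bounded moments of all orders. By Doob's inequality, so does the supremum of each $|X^{(m)}|$ over an interval of fixed length. For $m\le k$, $|t-s|\le1$ and $q\ge2$,
\begin{equation}\label{eq:incr}
\|X^{(m)}_t-X^{(m)}_s\|_2\le C|t-s|^{1/2},\qquad\|X^{(m)}_t-X^{(m)}_s\|_q\le C_q|t-s|^{1/(2q)} .
\end{equation}
The second bound follows from $\E|\xi|^q\le\|\xi\|_2(\E|\xi|^{2q-2})^{1/2}$. These constants do not depend on $k$.

We use the inequality $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$ of \citet{Davydov}, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$. If $l\ge1$ and $\xi_m$ is a function of $(\zeta_u:|u-ml|\le4)$, it gives
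\begin{equation}\label{eq:mix}
\Var\Big(\sum_{m=0}^{N-1}\xi_m\Big)\le CN\max_m\|\xi_m\|_4^2 .
\end{equation}
In particular, an average over $[0,T]$ or over the grid of local functionals bounded in $L^4$ has variance $O(1/T)$.

\begin{lemma}\label{lem:osc}
Let $D$ be a measurable process such that $D_t$ is a function of $(\zeta_u:t-2\le u\le t)$. Then
\[
\Var\int_0^Tp_k(t)D_t\,dt\le CT\sup_{|t-s|\le\Delta}\|D_t-D_s\|_4^2 .
\]
\end{lemma}
\begin{proof}
On $[t_j,t_{j+1}]$ we may replace $D_t$ by $D_t-D_{t_j}$, because $p_k$ has mean zero. Group these intervals into blocks of length $\Delta\lceil1/\Delta\rceil$ and apply \eqref{eq:mix}.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\Psi^*_t$ be a fixed functional of $(\zeta_{t+u}:-2\le u\le0)$, progressive and continuous in every $L^q$. Suppose that $\Psi^*$ or $M$ has continuous paths. Let $\Psi^n$ be continuous adapted processes, uniformly bounded in $L^4$, with $\sup_{2\le t\le T-1}\|\Psi^n_t-\Psi^*_t\|_4\to0$. Then
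\[
T^{-1/2}\int_0^Tp_k\Psi^n\,dM\tod\mathcal N\big(0,\gamma_k\,\E[c_0^2\,\Psi_0^*\Psi_0^{*T}]\big).
\]
\end{lemma}
\begin{proof}
By the It\^o isometry we may replace $\Psi^n$ by $\Psi^*$. The predictable bracket is then $T^{-1}\int_0^Tp_k^2\,c^2\Psi^*\Psi^{*T}dt$. Replacing $p_k^2$ by its mean $\gamma_k$ costs $o(1)$ in $L^1$, since $c^2\Psi^*\Psi^{*T}$ is stationary and $L^1$-continuous. By \eqref{eq:mix} the bracket converges to the stated covariance, and likewise on $[0,xT]$ with a factor $x$.

Put $j_t=|\Psi^*_t(M_t-M_{t-})|$. By stationarity, the expected Lindeberg sum at level $\epsilon$ is at most
\[
C\,\E\sum_{0<t\le1}j_t^2\,\mathbf 1\{Cj_t>\epsilon\sqrt T\},
\]
which tends to $0$ by dominated convergence. Convergence of the bracket and the Lindeberg condition are the hypotheses of the martingale central limit theorem \citep[Theorem VIII.3.22]{JS}.
\end{proof}

\begin{lemma}\label{lem:pilot}
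Uniformly over $\cP_k(L)$, $\tilde\theta_n-\theta_0=O_P(\Delta^{1/2})$.
\end{lemma}
\begin{proof}
Let $e_j=(X_{t_{j+1}}-X_{t_j})/\Delta-V_{t_j}$, so that $\E e_j^2\le C\Delta$. Minimality and the triangle inequality give
\[
\frac1n\sum_j\big(a(Z_{t_j};\tilde\theta_n)-a(Z_{t_j};\theta_0)\big)^2\le\frac4n\sum_je_j^2=O_P(\Delta).
\]
Write $a(z;\theta)-a(z;\theta_0)=(\theta-\theta_0)^Tq(z;\theta)$ with $q=\int_0^1\partial_\theta a(z;\theta_0+t(\theta-\theta_0))\,dt$. By \eqref{eq:mix}, the empirical mean of $qq^T$ converges to its expectation for each $\theta$. Its Lipschitz constant in $\theta$ is bounded in $L^1$, so the convergence is uniform in $\theta$. By (A4), the left side above is at least $|\tilde\theta_n-\theta_0|^2/(2L_0)$ with probability tending to one, uniformly over the class.
\end{proof}

\subsection{Properties of the scheme}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
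The bounds on $\|U_0^{(m)}\|_4$ follow from the chain rule and H\"older's inequality. Moreover
\[
U^{(k)}_t=\sum_{i=1}^\ell g^i_t\,X^{(k)}_{t-s_i}+g^0_t,\qquad g^i_t=\partial_i\psi(X_{t-s_1},\dots,X_{t-s_\ell}),
\]
where $g^0$ involves only derivatives of $X$ of order less than $k$. The process $g^0$ is absolutely continuous, and its derivative is bounded in $L^4$ by $C_\nu\ell^{k+1}C_\psi$. For $i\ge1$, both $g^i$ and its derivative are bounded in $L^8$ by $C_\nu\ell C_\psi$.

Consider one product $g\xi$, with $g=g^i$ and $\xi_t=X^{(k)}_{t-s_i}$. The sums $S_m=\sum_{j<m}e_j(\xi_{u_{j+1}}-\xi_{u_j})$ consist of a martingale transform of $M$ and a term bounded by the integral of $|A|$ over a unit interval. The inequalities of Burkholder and Doob give $\|\max_m|S_m|\|_8\le C$. Finally
\[
\sum_je_j\big((g\xi)_{u_{j+1}}-(g\xi)_{u_j}\big)=\sum_jg_{u_j}(S_{j+1}-S_j)+\sum_je_j\,\xi_{u_{j+1}}(g_{u_{j+1}}-g_{u_j}).
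\]
After summation by parts, this is at most $(\max|S_m|+\sup_{[0,1]}|\xi|)(|g_0|+2\int_0^1|g'|)$ in absolute value. H\"older's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
We have $d(\Psi X)^{(k)}=\Psi\,dM+D\,dt$, where
\[
D=\Psi A+\sum_{m=0}^k\binom{k+1}m\Psi^{(k+1-m)}X^{(m)} .
\]
Since $X^{(k)}$ has no fixed jump times, \eqref{eq:EM} gives
\[
T\,G_n(U;\theta_0)=\Delta^k\int_0^Tp_k\Psi\,dM+\Delta^k\int_0^Tp_kD\,dt .
\]
From $\delta\ge\Delta$ we get $\Delta\sum_i|\rho_\delta^{(m)}(t-t_i)|\le C\delta^{-m}$, hence $\|\Psi^{(m)}_t\|_8\le C\delta^{-m}\|U_0\|_8$ for $m\le k+2$. The It\^o isometry bounds the first integral. By \eqref{eq:incr}, for $|t-s|\le\Delta$,
\[
\|D_t-D_s\|_4\le C\|U_0\|_8\big(\delta^{-k-2}\Delta^{1/16}+\|A_t-A_s\|_8\big).
\]
Lemma~\ref{lem:osc} then bounds the centred second integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
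We have $T\,H_n(U;\theta_0)=\Delta\sum_j(\chi U)'(t_j)$. Since $\E\,U'_t=0$, its mean is $\E\,U_0\cdot\Delta\sum_j\chi'(t_j)$. The total variation of $\chi^{(k)}$ is bounded independently of $T$, so \eqref{eq:EM} gives the first claim.

Write $\chi=\sum_m\chi_m$ by splitting the integral that defines $\chi$ at the integers. Each $\chi_m$ is supported in $[m,m+2]$, with derivatives bounded uniformly in $m$. Let $\xi_m=\Delta\sum_j(\chi_mU)'(t_j)$. For $\|\eta\|_{4/3}\le1$, the $k$-th derivative of the deterministic function $F(t)=\chi_m(t)\E[\eta U_t]$ is continuous and has total variation at most $C\|U\|_*$. By \eqref{eq:EM}, $|\E[\eta\xi_m]|\le C\Delta^k\|U\|_*$. By duality $\|\xi_m\|_4\le C\Delta^k\|U\|_*$, and \eqref{eq:mix} gives the second claim.
\end{proof}

\subsection{Rate and asymptotic normality of the contrast estimator}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\Psi^\vartheta$ be the process \eqref{eq:G} built on $U^\vartheta$.

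\textbf{The derivative.} Letting $\theta\to\theta_0$ in (A4) shows that the eigenvalues of $\E[h_0h_0^T]$ are at least $1/L_0$. By \eqref{eq:incr}, $\|\Psi_0^*-h_0\|_2\to0$ as $\delta_\infty\to0$, uniformly in $k$ and over $\cP_k(L)$. We can therefore fix $\delta_0<1/4$ so that $\|J^{-1}\|\le2L_0$ whenever $\delta_\infty\le\delta_0$.

For $2\le t\le T-1$, $\Psi^{\theta_0}_t$ is a Riemann sum. By \eqref{eq:incr} and $\delta_n\to\delta_\infty$, for every $q$,
\begin{equation}\label{eq:Psi}
\sup_{2\le t\le T-1}\|\Psi^{\theta_0}_t-\Psi^*_t\|_q\to0 .
\end{equation}
Let $J_n(\vartheta,\theta)=\partial_\theta G_n(U^\vartheta;\theta)=n^{-1}\sum_j\Psi^\vartheta_{t_j}\,\partial_\theta a(Z_{t_j};\theta)^T$. By \eqref{eq:Psi} and \eqref{eq:mix}, $J_n(\theta_0,\theta_0)\to J$ in probability. The Lipschitz constant of $J_n$ on $\bar\Theta^2$ is bounded in $L^1$. Let $\mathcal B_n$ be the convex set over which \eqref{eq:estimator} is minimized. By Lemma~\ref{lem:pilot}, $\theta_0\in\mathcal B_n$ with probability tending to one, and
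\begin{equation}\label{eq:J}
\sup_{\theta\in\mathcal B_n}\|J_n(\tilde\theta_n,\theta)-J\|=o_P(1).
\end{equation}
All these statements are uniform over $\cP_k(L)$.

\textbf{The value at $\theta_0$.} Each derivative of $U^\vartheta$ in $\vartheta$ is an instrument. Its $L^8$ norm is bounded, and so is its norm $\|\cdot\|_*$ by Proposition~\ref{prop:norm}. The map $U\mapsto G_n(U;\theta_0)$ is linear. We apply Propositions~\ref{prop:bias} and~\ref{prop:fluct} to the derivatives up to an order $m>d/2+1$, and use the Sobolev embedding $H^m(\Theta)\subset C^1(\bar\Theta)$. This gives
\begin{equation}\label{eq:sob}
\E\,\big\|\vartheta\mapsto G_n(U^\vartheta;\theta_0)\big\|^2_{C^1(\bar\Theta)}\le C(r_n+b_n)^2,
\end{equation}
where $b_n=\Delta^{2k+1}$. Under (A7) we may take $b_n=C_{l,P}\Delta^l$ for any $l$.

\textbf{Rate.} Write $G_n(\theta)=G_n(U^{\tilde\theta_n};\theta)$. By \eqref{eq:J} and minimality, with probability tending to one,
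\[
|\hat\theta_n-\theta_0|\le4L_0\,|G_n(\hat\theta_n)-G_n(\theta_0)|\le8L_0\,|G_n(\theta_0)| .
\]
Together with \eqref{eq:sob} this proves (i).

\textbf{Asymptotic normality.} Since $\Delta^{2k+1}/r_n=\sqrt{n\Delta^{2k+3}}$, either hypothesis of (ii) allows $b_n=o(r_n)$. By \eqref{eq:sob} and Lemma~\ref{lem:pilot}, $G_n(\theta_0)=G_n(U^{\theta_0};\theta_0)+o_P(r_n)$. The remainder in Proposition~\ref{prop:fluct} tends to zero. Lemma~\ref{lem:clt} and \eqref{eq:Psi} then give
\[
r_n^{-1}G_n(\theta_0)\tod\mathcal N\big(0,\gamma_k\,\E[c_0^2\,\Psi_0^*\Psi_0^{*T}]\big).
\]
The point $\theta_n^*=\theta_0-J^{-1}G_n(\theta_0)$ lies in $\mathcal B_n$ with probability tending to one, and $G_n(\theta^*_n)=o_P(r_n)$ by \eqref{eq:J}. By minimality $G_n(\hat\theta_n)=o_P(r_n)$. Using \eqref{eq:J} again, $\hat\theta_n-\theta_n^*=o_P(r_n)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
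We first show that $\hat c_0^{\,-2}\to c_0^{-2}$ in every $L^q$ as $\delta\to0$. By L\'evy's theorem, $dM=c\,dW$ for an $(\mathcal F_t)$-Brownian motion $W$. With $u_i=-(2i+1)\delta$ we have
\[
\hat c_0^{\,2}=\delta+\frac1N\sum_{i<N}d_i^2,\qquad d_i=\Big(\frac3{2\delta^3}\Big)^{1/2}\int(\delta-|t-u_i|)_+\,dV_t .
\]
The normalized kernels have unit $L^2$ norm and non-overlapping supports in $[-2\sqrt\delta,0]$. By the $L^q$-continuity of $c$, $d_i=c_0\eta_i+o(1)$ in every $L^q$, uniformly in $i$, with independent standard normal $\eta_i$. Hence $\hat c_0^{\,2}\to c_0^2$ in probability.

Let $m_i$ be the part of $d_i$ that comes from $M$. Then $\|d_i^2-m_i^2\|_q\le C_q\delta^{1/2}$ and $\E[m_i^2\mid\mathcal F_{u_i-\delta}]\ge c_*^2$. By Burkholder's inequality, the average of the conditionally centred $m_i^2$ has $L^q$ norm at most $C_qN^{-1/2}$. So $P(\hat c_0^{\,2}<c_*^2/2)=O(\delta^{q/4})$ for every $q$. Since $\hat c_0^{\,2}\ge\delta$, all moments of $\hat c_0^{\,-2}$ stay bounded, and the claim follows.

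Now we repeat the previous proof with the instruments $U^\vartheta/\hat c^{\,2}$ and with $\Psi_t^*=h_t/c_t^2$. These instruments and their derivatives in $\vartheta$ are bounded in every $L^q$, even after taking the supremum over $\vartheta$. By Proposition~\ref{prop:norm}, their norms $\|\cdot\|_*$ are at most a fixed power of $1/\delta$. In both cases $\delta\to0$ and $1/\delta\le4|\log\Delta|$ for large $n$, because $n\Delta^5\ge\Delta^4$. Thus \eqref{eq:Psi} holds, and the remainder in Proposition~\ref{prop:fluct} tends to zero.

The bias divided by $r_n$ is at most a power of $1/\delta$ times $\sqrt{n\Delta^5}$ in the first case, and times $\Delta^{l-1}\sqrt T$ with $l$ arbitrary in the second. It tends to zero by the choice of $\delta$. So \eqref{eq:J} and \eqref{eq:sob} hold with $b_n=o(r_n)$, and the last two steps are unchanged. Finally $J=\E[c_0^2\Psi^*_0\Psi_0^{*T}]=\Gamma/12$, which is invertible by (A4). This gives the covariance $\Gamma^{-1}$, and \eqref{eq:J} gives the last assertion.
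\end{proof}

\subsection{Proof of the lower bound}

Let $\varphi(s)=s^ke^{-s}/k!$ and $X_t=\int_{-\infty}^t\varphi(t-s)\,dW_s$. This is the stationary solution of $(d/dt+1)^{k+1}X=\dot W$. Its covariance function is
\[
R(t)=\int e^{i\lambda t}S(\lambda)\,d\lambda,\qquad S(\lambda)=\frac1{2\pi(1+\lambda^2)^{k+1}} .
\]
Let $P_\theta$ be the model with parameter $\theta$ and $Y=\mathsf y(X,X';\theta)$. It satisfies (A2)--(A3), as the case $u=0$ below shows.

For (A4), let $Z^{\theta''}$ have the law of $Z_0$ under $P_{\theta''}$. This law has support $\R^2$. Consider
\[
\E\Big(e^T\int_0^1\partial_\theta a\big(Z^{\theta''};\theta'+t(\theta-\theta')\big)\,dt\Big)^2
\]
on the compact set where $\theta,\theta',\theta''\in\bar\Theta$, $|e|=1$ and $\theta-\theta'\in\R e$. It is continuous, and it is positive by (A1). So (A4) holds with one constant for all models in which $Z_0$ has one of these laws.

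\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Fix $\theta\in\Theta$, and let $\theta'$ differ from it by a small $u>0$ in the $i$-th coordinate. Apply the bijection $(x,y)\mapsto(x,a(x,y;\theta))$ to the data. We obtain the samples of $(X,V)$ under $P_\theta$, and those of $(X,V+q(X,V))$ under $P_{\theta'}$, where
\[
q(x,v)=a(x,\mathsf y(x,v;\theta');\theta)-v .
\]
The function $q$ and its first derivatives are bounded by $u$ times a polynomial. Also $1+\partial_vq=\partial_ya(\cdot\,;\theta)/\partial_ya(\cdot\,;\theta')$ is positive, with a reciprocal of polynomial growth.

Revealing more coordinates can only increase the Kullback--Leibler divergence. So we compare the Gaussian Markov chain $\xi_j=(X^{(0)},\dots,X^{(k)})_{t_j}$ with its image under the diffeomorphism $\xi\mapsto\xi+q(\xi)e_1$, where $e_1$ is the direction of $V$. We have $\xi_{j+1}=e^{\Delta F}\xi_j+\iota_j$, with a fixed matrix $F$ and $\iota_j\sim\mathcal N(0,\Sigma)$.

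Let $\Lambda=\operatorname{diag}(\Delta^{k-m+1/2})_{0\le m\le k}$. The matrix $\Lambda^{-1}\Sigma\Lambda^{-1}$ is positive definite and continuous in $\Delta$. As $\Delta\to0$ it tends to the Gram matrix of the functions $s^{k-m}/(k-m)!$ on $[0,1]$. Hence $\Sigma^{-1}\le C\Lambda^{-2}$ for $\Delta\le1$.

The diffeomorphism changes the innovation $\iota_j$ by
\[
b_j=\big(q(\xi_{j+1})-q(\xi_j)\big)e_1+q(\xi_j)(I-e^{\Delta F})e_1 .
\]
By the change of variables formula, step $j$ contributes
\[
\E\Big[\iota_j^T\Sigma^{-1}b_j+\tfrac12b_j^T\Sigma^{-1}b_j-\log\big(1+\partial_vq(\xi_{j+1})\big)\Big]
\]
to the divergence of the image law from the original law. Gaussian integration by parts gives $\E[\iota_j^T\Sigma^{-1}b_j]=\E\,\partial_vq(\xi_{j+1})$. Since $x-\log(1+x)\le x^2/(1+x)$, the first and last terms add up to $O(u^2)$. The middle term is at most
\[
C\,\E|\Lambda^{-1}b_j|^2\le Cu^2\big(\Delta\cdot\Delta^{1-2k}+\Delta^2\cdot\Delta^{-1-2k}\big).
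\]
The initial state contributes $O(u^2)$ by the same computation. The divergence is thus at most $Cu^2n\Delta^{1-2k}$.

Take $u=2\eta r_n$ with $\eta$ small. By Pinsker's inequality the two laws are at total variation distance at most $1/2$. Every test between them then has an error probability of at least $1/4$ under one of them, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\omega=2\pi/\Delta$ and $u=\eta_1\omega^{-2k-1}$, where $\eta_1\ge0$ is small and does not depend on $\Delta$.

\textbf{Positivity.} Put $S_m(\lambda)=\lambda^mS(\lambda)$. Expanding the sine and the cosine in \eqref{eq:alias} gives $\tilde R(t)=\int e^{i\lambda t}Q(\lambda)S(\lambda)\,d\lambda$, where $Q=1+uQ_1+u^2Q_2$ and
\[
Q_1=\frac{S_1(\lambda-\omega)-S_1(\lambda+\omega)}{2\omega\,S(\lambda)},\qquad
Q_2=\frac{S_2(\lambda-\omega)-2S_2(\lambda)+S_2(\lambda+\omega)}{2\omega^2S(\lambda)} .
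\]
For $|\lambda|\le2\omega$ we have $1/S(\lambda)\le C\omega^{2k+2}$. Therefore
\[
|uQ_1|\le C\eta_1\sum_\pm(1+|\lambda\pm\omega|)^{-3},\qquad|u^2Q_2|\le Cu^2\omega^{2k}\le Cu .
\]
For $|\lambda|\ge2\omega$ and $|s|\le\omega$,
\[
\frac{S_1'(\lambda+s)}{S(\lambda)}=-(2k+1)+O\Big(\frac\omega{|\lambda|}\Big),\qquad
\frac{S_2''(\lambda+s)}{S(\lambda)}=2k(2k+1)+O\Big(\frac\omega{|\lambda|}\Big).
\]
By the mean value theorem, $|Q-Q_\infty|\le Cu\omega/|\lambda|$ in this range, where $Q_\infty=1+(2k+1)u+k(2k+1)u^2$. Altogether,
\begin{equation}\label{eq:Q}
\|Q-1\|_{L^\infty(\R)}+\|Q-Q_\infty\|_{L^2(\R)}\le C\eta_1 .
\end{equation}
The function $Q$ is even, and $1/2\le Q\le3/2$ for small $\eta_1$. So $\tilde R$ is the covariance of a centred stationary Gaussian process $\tilde X$, and $\tilde R\in C^2$.

\textbf{Equality of the sampled laws.} For $t\in\Delta\mathbb Z$, formula \eqref{eq:alias} and $R\in C^2$ give
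\[
\tilde R(t+s)=R(t)+(1+u)R'(t)s+\tfrac12(1+u)^2R''(t)s^2+o(s^2).
\]
Thus $\tilde R=R$, $\tilde R'=(1+u)R'$ and $\tilde R''=(1+u)^2R''$ on the grid. The Gaussian sequences $(\tilde X_{j\Delta},\tilde X'_{j\Delta})_j$ and $(X_{j\Delta},(1+u)X'_{j\Delta})_j$ therefore have the same law.

Fix $\theta=(\eps,\beta)\in\Theta$ and put $\tilde\eps=\eps/(1+u)$. Let $\tilde P$ be the model with parameter $(\tilde\eps,\beta)$ and process $\tilde X$. The map $(x,y)\mapsto(x,f(x,y;\beta))$ is a bijection. It sends $Z$ to $(X,\eps X')$ under $P_\theta$, and to $(\tilde X,\tilde\eps\tilde X')$ under $\tilde P$. Hence $(Z_{j\Delta})_j$ has the same law in the two models. In particular $\tilde P$ satisfies (A4). It remains to check (A2) and (A3), uniformly in $\Delta$.

\textbf{Semimartingale form.} The function $Q$ is rational and positive on $\R$, and its poles lie among $\pm\omega\pm i$, with order at most $k+1$. Let $\Xi$ be the rational function with $\Xi(\infty)=1$ whose zeros and poles are those of $Q$ in the upper half-plane. On $\R$ we have $Q=Q_\infty|\Xi|^2$ and $\Xi(-\lambda)=\overline{\Xi(\lambda)}$.

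The function $\log\Xi$ is analytic in the closed lower half-plane and is $O(1/|\lambda|)$ at infinity. By Cauchy's theorem $\int_\R(\log\Xi)^2=0$, so its real and imaginary parts have the same $L^2$ norm. The real part equals $\frac12\log(Q/Q_\infty)$ and is bounded. Thus $|\Xi-1|\le C|\log\Xi|$, and \eqref{eq:Q} gives $\|\Xi-1\|_{L^2}\le C\eta_1$.

Let $\mathcal E\subset L^2(0,\infty)$ be the real span of
\begin{equation}\label{eq:E}
s^me^{-s},\qquad s^me^{-s}\cos\omega s,\qquad s^me^{-s}\sin\omega s,\qquad0\le m\le k .
\end{equation}
By partial fractions, $\Xi(\lambda)=1+\int_0^\infty e^{-i\lambda s}\kappa(s)\,ds$ with $\kappa\in\mathcal E$. By Plancherel's theorem $\|\kappa\|_{L^2}\le C\eta_1$. We can realize $\tilde X$ as the moving average of $W$ with kernel $\sqrt{Q_\infty}\,(\varphi+\varphi*\kappa)\in\mathcal E$. Then (A2) holds with
\[
c=\sqrt{Q_\infty},\qquad A_t=-\sum_{m=0}^k\binom{k+1}m\tilde X_t^{(m)}+\sqrt{Q_\infty}\int_{-\infty}^t\kappa(t-s)\,dW_s .
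\]
Since $Q\le3/2$, the components of $\zeta_0$ have bounded variances. They are Gaussian, so all their moments are bounded.

\textbf{Mixing.} The Gram matrix of \eqref{eq:E} is positive definite and continuous in $\omega\ge2\pi$. By the Riemann--Lebesgue lemma it has a positive definite limit as $\omega\to\infty$. Hence, uniformly in $\omega$,
\[
\|\phi\|_{L^2(t,\infty)}\le Ce^{-t/2}\|\phi\|_{L^2(0,\infty)},\qquad\phi\in\mathcal E .
\]
Each random component of $\zeta$ is a moving average with kernel in $\mathcal E$, and $\mathcal E$ is invariant under shifts. So a linear combination of these components at times after $t$ equals $\int_{-\infty}^t\phi(t-s)\,dW_s$ with $\phi\in\mathcal E$, plus a Wiener integral over $(t,\infty)$. Its correlation with any Wiener integral over $(-\infty,0)$ is at most $Ce^{-t/2}$. For a Gaussian process, $\alpha(t)$ is bounded by the largest correlation between linear functionals of the past and of the future \citep{KR}. This proves (A3).

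Finally $|\eps-\tilde\eps|$ is at least a fixed multiple of $\eta_1\Delta^{2k+1}$, and no estimator can separate the two models. Taking the larger of this bound and that of (i) completes the proof.
\end{proof}

\subsection{Estimation without a condition on the step}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By a cut-off, \eqref{eq:divfree} extends to $\Phi\in\Cp(\R^3)$. We shift the three times to $-s,0,s$. For a process $\phi$, write
\[
D_1\phi=\frac{\phi_s-\phi_{-s}}{2s},\qquad D_2\phi=\frac{\phi_s-2\phi_0+\phi_{-s}}{s^2}.
\]
We regard $\Phi$ as a function of $(x,v,w)=(X_0,D_1X,D_2X)$, and use subscripts $x,v,w$ for partial derivatives. Put
\[
\mathsf L_\phi\Phi=\Phi_x\,\phi_0+\Phi_v\,D_1\phi+\Phi_w\,D_2\phi .
\]
The hypothesis says that $\E\,\mathsf L_{g(X,V)}\Phi=0$, and stationarity gives $\E\,\mathsf L_V\Phi=0$. Apply the second identity to $g_v(x,v)\Phi$ and subtract it from the first. With $\phi_t=g(X_t,V_t)-g_v(x,v)V_t$ we obtain
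\begin{equation}\label{eq:key}
\E\Big[\Phi_x\phi_0+\Phi_vD_1\phi+\Phi_wD_2\phi-\Phi\,\big(g_{xv}V_0+g_{vv}D_1V\big)\Big]=0 .
\end{equation}
Here the derivatives of $g$ are evaluated at $(x,v)$. We now let $s\to0$. All orders of magnitude below hold in every $L^q$.

\textbf{Step 1: $g_{vv}=0$ when $k=1$.} Write $dM=c\,dW$. For $|t|\le s$ we have $X_t-x=O(s)$ and $V_t-v=O(s^{1/2})$. Both $w$ and $D_1V$ are $O(s^{-1/2})$. By Taylor's formula,
\[
\phi_t=(g-vg_v)+g_x\,(X_t-x)+\tfrac12g_{vv}(V_t-v)^2+O(s^{3/2}).
\]
So $\phi_0$ and $D_1\phi$ are $O(1)$, and $D_2\phi=\frac12g_{vv}D_2[(V-v)^2]+O(s^{-1/2})$. Taking $\Phi=F(x,v)w^3$ with $F\in\Cp$ in \eqref{eq:key} gives
\begin{equation}\label{eq:cubic}
s^2\,\E\Big[Fg_{vv}\Big(\tfrac32w^2D_2[(V-v)^2]-w^3D_1V\Big)\Big]=O(s^{1/2}).
\end{equation}
Uniformly for $t\in[-1,1]$, we have $s^{-1/2}(V_{st}-V_{-s})=c_{-s}B_t+o(1)$, where $B_t=s^{-1/2}(W_{st}-W_{-s})$. The Brownian motion $B$ is independent of $(X,V,c)_{-s}$. Therefore the left side of \eqref{eq:cubic} tends to
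\[
\E\big[(Fg_{vv})(X_0,V_0)\,c_0^4\big]\cdot\E\big[\tfrac32\xi^2\Pi-\tfrac12\xi^3B_1\big],
\]
where
\[
\xi=\int_{-1}^1(1-|t|)\,dB_t,\qquad\Pi=\bar B_1^2-2\bar B_0^2+\bar B_{-1}^2,\qquad\bar B_t=B_t-\frac12\int_{-1}^1B_r\,dr .
\]
These Gaussian variables have second moments
\[
\E\xi^2=\tfrac23,\quad\E\xi B_1=1,\quad\E\bar B_{\pm1}^2=\tfrac23,\quad\E\bar B_0^2=\tfrac16,\quad\E\xi\bar B_{\pm1}=\pm\tfrac12,\quad\E\xi\bar B_0=0 .
\]
Wick's formula gives $\E\xi^2\Pi=\frac23+1=\frac53$ and $\E\xi^3B_1=2$. The second factor is thus $\frac52-1=\frac32$, so the first vanishes. Take $F=g_{vv}$. Since $c_0>0$ and $(X_0,V_0)$ has full support, $g_{vv}\equiv0$.

\textbf{Step 2: $g_{vv}=0$ when $k\ge2$.} Now $v\to V_0$, and both $w$ and $D_1V$ tend to $X_0^{(2)}$. For $|t|\le s$ we have $X_t-x=tV_0+O(s^2)$ and $V_t-v=tX_0^{(2)}+o(s)$. Expand $\phi_t$ to second order around $(x,v)$, with remainder $O(s^3)$. In the limit, \eqref{eq:key} becomes
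\[
\E\Big[\Phi_x(g-vg_v)+\Phi_v\,vg_x+\Phi_w\big(g_{xx}v^2+(g_x+2vg_{xv})w+g_{vv}w^2\big)-\Phi\,(vg_{xv}+g_{vv}w)\Big]=0,
\]
where now $(x,v,w)=(X_0,V_0,X_0^{(2)})$.

Suppose that $g_{vv}\not\equiv0$. After a change of sign, $g_{vv}\ge\epsilon>0$ on some disc. Take a smooth non-zero $F(x,v)$ supported in this disc, with $0\le F\le1$. Let $\Phi=F^qw^{q-1}$ with $q\ge4$ even. The terms of degree $q$ in $w$ add up to $(q-2)g_{vv}(Fw)^q$. The other terms are bounded by $Cq(|Fw|^{q-1}+|Fw|^{q-2})$, with $C$ independent of $q$. So $m_q=\|Fw\|_q$ satisfies
\[
(q-2)\,\epsilon\,m_q^q\le Cq\,(m_q^{q-1}+m_q^{q-2}).
\]
It follows that $\sup_qm_q<\infty$, which means that $Fw$ is almost surely bounded. This contradicts the full support of $(x,v,w)$.

\textbf{Step 3.} We now have $g(x,v)=g_0(x)+\tau(x)v$. Taking for $\Phi(x)$ a primitive of $g_0$ in the hypothesis gives $\E\,g_0(X_0)^2+\E[(g_0\tau)(X_0)V_0]=0$. The second term vanishes by stationarity, so $g_0\equiv0$.

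In \eqref{eq:key} we then have $\phi_t=(\tau(X_t)-\tau(X_0))V_t$. Hence $\phi_0=0$ and $D_1\phi\to\tau'(X_0)V_0^2$. With $\Phi=\tau'(x)v^3$, the limit of \eqref{eq:key} is $2\,\E[\tau'(X_0)^2V_0^4]=0$. By full support, $\tau$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
\textbf{Identifiability.} Suppose that (A6) holds and that $e^TI_m=0$ for all $m$. By density, \eqref{eq:divfree} holds for the function $g=(0,e^T)\,h(\cdot\,;\theta_0)$. Lemma~\ref{lem:rigid} gives $e^T\partial_\beta a=\tau a=-\tau\eps_0\,\partial_\eps a$ at $\theta_0$, identically in $z$. By (A1), $e=0$. So $\lambda(P)>0$.

\textbf{Rate.} Regard $H_n(\theta)=(H_n(U^m;\theta))_{m\ge1}$ as an element of $\ell^2$. Since $\sum_m\|\Phi_m\|_{C^{k+1}}^2<\infty$ for every $k$, Propositions~\ref{prop:norm} and~\ref{prop:exact} give $\|H_n(\theta_0)\|=O_P(r_n)$. Let $H_n^\circ$ be the part of \eqref{eq:H} that contains $\chi'$. It does not depend on $\theta$, and $\|H_n^\circ\|\le C/T$. By (A5) and Theorem~\ref{thm:rate}(i),
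\[
H_n(\hat\eps_n,\beta_0)=\frac{\eps_0}{\hat\eps_n}H_n(\theta_0)+\Big(1-\frac{\eps_0}{\hat\eps_n}\Big)H_n^\circ
=O_P\Big(r_n+\frac{r_n+\Delta^{2k+1}}T\Big)=O_P(r_n).
\]
By \eqref{eq:incr} and \eqref{eq:mix}, $\|\partial_\beta H_n(U^m;\theta_0)-I_m\|_2\le\|\Phi_m\|_{C^2}\cdot o(1)$, uniformly in $m$. The Lipschitz constant of $\theta\mapsto\partial_\beta H_n(\theta)$ in the $\ell^2$ norm is bounded in $L^1$. By Lemma~\ref{lem:pilot}, $\partial_\beta H_n(\hat\eps_n,\beta)$ therefore converges in probability to $(I_m)_m$, uniformly on the set over which $\check\beta_n$ is defined. This set is convex and contains $\beta_0$ with probability tending to one. Hence, with probability tending to one,
\[
\tfrac12\lambda(P)\,|\check\beta_n-\beta_0|\le\|H_n(\hat\eps_n,\check\beta_n)-H_n(\hat\eps_n,\beta_0)\|\le2\,\|H_n(\hat\eps_n,\beta_0)\| .
\]
Every estimate used is uniform over $\cP_k(L)$, so the conclusion is uniform when $\lambda(P)\ge\lambda_0$.
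\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:FHN}]
Let $U=\Phi(X)$. Substituting $Y=\beta_0^Tg(X)-\eps_0V$ gives
\[
\Big(\frac1n\sum_j\chi(t_j)\,gg^T(X_{t_j})\Big)(\beta_n^{LS}-\beta_0)=-\eps_0H_n(U;\theta_0)-(\hat\eps_n-\eps_0)\,\frac1n\sum_j\chi'(t_j)U_{t_j}.
\]
The matrix on the left converges to $\E[gg^T(X_0)]$, which is invertible by (A4). The last term is $O_P((r_n+\Delta^3)/T)=o_P(r_n)$. By \eqref{eq:EM},
\[
r_n^{-1}H_n(U;\theta_0)=T^{-1/2}\int_0^Tp_1\,\chi\,g(X)\,dM+T^{-1/2}\int_0^Tp_1D\,dt,
\]
where $D=\chi''U+2\chi'g(X)V+\chi\,(g'(X)V^2+g(X)A)$. The second term has mean $O(T^{-1/2})$ by Proposition~\ref{prop:exact} and variance $o(1)$ by Lemma~\ref{lem:osc}. Lemma~\ref{lem:clt} applies to the first term with $\Psi^*=g(X)$. Since $\eps_0c=\sigma$, the result follows.
\end{proof}

\end{document}
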